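\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Nonparametric Identification and Estimation of Multilayered Sample
Selection Models without Exclusion Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for selection bias usually rely on an excluded variable, a
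parametric outcome equation, or behavior at infinity. I show that ordered
sorting can replace all three. If the disturbances are independent of the
covariates and the two thresholds of a category vary over a connected open set,
however small, then an unrestricted outcome equation is identified up to its
intercept. The joint distribution of the disturbances is arbitrary, apart from
one explicit family on which exactly two outcome equations fit the data. Under
regularity conditions, identification survives multiplicative
heteroskedasticity of unknown form. It can fail when selection has a single
index. With unordered categories and an own-shock restriction, it holds under
probit and can fail under logit. For ordered selection, rank conditions deliver
an estimator that converges at the rate of ordinary nonparametric regression,
and $\sqrt n$ inference on average effects.
\end{abstract}

\section{Introduction}

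Since \citet{heckman}, the mean of a selected outcome has been written as an
outcome equation plus a selection bias. Both are functions of the covariates,
so something must tell them apart. The standard device is a variable that moves
selection and leaves the outcome alone. Such variables are scarce, and a recent
literature uses a linear outcome equation in their place. \citet{kim} develops
that approach for multilayered selection, in which individuals choose whether
to participate and which category to join. Linearity, however, is itself an
exclusion restriction: it removes the nonlinear functions of the covariates
from the outcome equation. Curvature in a wage profile can then be mistaken for
selection.

This paper shows that a second layer of selection can make both restrictions
unnecessary. An interior category of an ordered model loses members at two
margins, and different people stand at each. Consequently, the distribution of
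the outcome disturbance in that category, weighted by the category's
probability, is a term that depends on the upper threshold minus a term that
depends on the lower one. A wrong outcome equation shifts this distribution by
an amount that varies with the thresholds. I prove that such a shift destroys
the additive form, with a single exception.

Theorem~\ref{thm:main} gives the identified set for every data-generating
process. Up to an intercept it is a point, except on one explicit family, where
it has two points that disagree about the sign of selection. The theorem needs
no density, moment, tail, or smoothness condition, and the choice probabilities
may stay far from zero and one. Under a rank condition,
Proposition~\ref{prop:formula} gives the gradient of the selection bias in
closed form from the second, third, and fourth cumulants of the observed
outcome.

Because the argument uses dispersion to learn about location, one may suspect
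that it rests on homoskedasticity. Theorem~\ref{thm:scale} shows that an
unknown scale function is identified as well. The second threshold, in
contrast, is essential: Proposition~\ref{prop:one} exhibits
infinite-dimensional identified sets under binary and common-index selection.
Theorem~\ref{thm:horizontal} treats unordered categories.
Theorem~\ref{thm:est} shows that the ordered model can be estimated at the
usual nonparametric rate, and that average effects can be estimated at the
parametric rate.

The closest work is \citet{kim}. Remark~2 of that paper records the additive
form for conditional means and uses it to identify linear coefficients with
fewer continuous covariates. I apply it to the whole distribution. The two sets
of assumptions are not nested. Kim needs only mean independence and also covers
the top category, whereas I use full independence, or four moment restrictions,
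and leave the outcome equation free. \citet{ejl}, \citet{kimlee}, and
\citet{pan} also obtain point identification from a linear outcome index.
\citet{lee}, \citet{hh}, and, for multilayered selection, \citet{kmv} derive
bounds without exclusions. The nonparametric results of \citet{dnv},
\citet{huv}, and \citet{ls} use instruments, as does the distributional matching
of \citet{ckt}.

Another route is identification at infinity \citep{chamberlain}. In particular,
\citet{dm} dispense with instruments when the selection probability approaches
a common positive limit at large outcomes. That condition fails in an interior
category with correlated normal disturbances, where the limit is zero. Finally,
the idea of learning about endogeneity from dispersion goes back at least to
\citet{kv} and \citet{lewbel}, and \citet{tz} use more general distributional
shifts. Those papers concern linear triangular systems.

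Section~\ref{sec:model} contains the identification results and
Section~\ref{sec:est} the estimators. Section~\ref{sec:concl} discusses their
limits. All proofs are in the Appendix.

\section{Multilayered Selection with an Unrestricted Outcome Equation}
\label{sec:model}

Let $X\in\X$ collect the covariates and let $D\in\{0,\ldots,K\}$ be the chosen
category. Fix $k\geq1$ and drop it from the subscripts. When $D=k$, the
observed outcome $Y$ equals the potential outcome
\begin{equation}\label{eq:outcome}
 Y^*=\mu(X)+V.
\end{equation}
The function $\mu$ is arbitrary and may depend on every covariate. I do not
normalize the location of $V$, so $\mu$ can at best be identified up to an
additive constant.

Two structures are \emph{observationally equivalent} if, at every $x\in\X$,
they imply the same choice probabilities and the same law of $Y$ given $X=x$
and $D=k$.\footnote{If the structural functions are continuous within each cell
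of the discrete covariates, these conditional laws are weakly continuous in
$x$. Equality almost everywhere then implies equality on the whole support.}
Tildes mark the objects of an alternative structure.

\subsection{Vertical sorting: two thresholds}

Consider the nonparametric ordered model of \citet{kim}, in which
\begin{equation}\label{eq:ordered}
 D<k\iff U<s(X),\qquad D\leq k\iff U<t(X).
\end{equation}
The thresholds $H(x)=(s(x),t(x))$ are cumulative choice probabilities and are
therefore identified.

\begin{assumption}\label{ass:main}
(i) $(V,U)$ is independent of $X$, and $U\sim\operatorname{Unif}(0,1)$.
(ii) $0<s(x)<t(x)<1$ for all $x$, and the interior $\Omega$ of $H(\X)$ is
nonempty, connected, and dense in $H(\X)$.
\end{assumption}

Part (ii) concerns only observables. Two continuous covariates can suffice, and
$H$ may be one-to-one, so that no covariate variation is left after
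conditioning on the choice probabilities.

Let $\varphi_u$ be the characteristic function of $V$ given $U=u$, and put
\begin{equation}\label{eq:W}
 W_\omega(s,t)=E\bigl[e^{i\omega V}\1\{s\leq U<t\}\bigr]
 =\int_s^t\varphi_u(\omega)\,du.
\end{equation}
I call $V$ \emph{reversible} on an open set, with slope $\rho\neq0$, if there
are characteristic functions $\psi_-$ and $\psi_+$ such that, on that set,
\begin{equation}\label{eq:rev}
 i\omega\rho\,W_\omega(s,t)
 =e^{i\omega\rho t}\psi_+(\omega)-e^{i\omega\rho s}\psi_-(\omega)
 \qquad\text{for all }\omega\in\R.
\end{equation}
Differentiating shows that $V-\rho U$ then has one fixed conditional law for
almost all $u$ in the range of the lower threshold, and one for almost all $u$
in the range of the upper threshold. In particular, the slope is unique.

The leading example is $V=\rho U+\xi$ with $\xi$ independent of $U$, a version
of the linear correction of \citet{olsen}. There $U$ and $s+t-U$ have the same
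law on $[s,t]$, so the direction of selection can be reversed without changing
the data. The main result says that nothing else can go wrong.

\begin{theorem}[The identified set under ordered selection]\label{thm:main}
Maintain \eqref{eq:outcome}, \eqref{eq:ordered}, and
Assumption~\ref{ass:main}.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $V$ is not reversible on $\Omega$, then $\mu$ is identified on $\X$ up
to an additive constant.
\item If $V$ is reversible on $\Omega$ with slope $\rho$, then, up to additive
constants, the identified set consists of exactly the two functions $\mu(x)$
and $\mu(x)+\rho\{s(x)+t(x)\}$.
\end{enumerate}
\end{theorem}

Part (i) includes the case without selection bias, so that case can be
recognized from the data. It also includes the \emph{normal example}
\begin{equation}\label{eq:normal}
 V=\gamma\,\Phi^{-1}(U)+\sqrt{1-\gamma^2}\,\xi,\qquad |\gamma|<1,
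\end{equation}
where $\xi$ is standard normal and independent of $U$. The researcher need not
know that the disturbances are normal. In part (ii), the second structure has
slope $-\rho$, so knowing the sign of selection restores uniqueness.

\begin{corollary}[Marginal responses]\label{cor:mte}
In case (i), the law of $Y^*$ given $X=x$ and $U=u$ is identified for every
$x\in\X$ and almost every $u$ in the range of either threshold.
\end{corollary}

Suppose the corollary applies to categories $k$ and $k+1$ and the outcomes are
integrable. The marginal treatment effect
$E[Y^*_{k+1}-Y^*_k\mid X=x,U=u]$ is then identified over the range of their
common threshold, without an instrument. If one component of $X$ indicates job
training, Theorem~\ref{thm:main} identifies its within-category effect. This is
the kind of effect that \citet{kmv} bound under different assumptions.

The next result shows where the information comes from. Let $\kappa_j(s,t)$ be
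the $j$th cumulant of $V$ given $s\leq U<t$. Then $\kappa_1$ is the selection
bias. For $j\geq2$, $\kappa_j(H(x))$ is also the $j$th cumulant of $Y$ given
$X=x$ and $D=k$, and is observed. Define
$\mathcal E=\partial_s\partial_t+(t-s)^{-1}(\partial_s-\partial_t)$.

\begin{prop}[A formula for the selection bias]\label{prop:formula}
In Assumption~\ref{ass:main}, weaken (i) as follows: $U$ is uniform and
independent of $X$, and $E[V^j\mid U=u,X]=a_j(u)$ with $a_j$ continuous for
$j=1,\ldots,4$. Then, on $\Omega$,
\begin{equation}\label{eq:formula}
 \begin{pmatrix}\partial_t\kappa_2&\partial_s\kappa_2\\
 \partial_t\kappa_3&\partial_s\kappa_3\end{pmatrix}
 \begin{pmatrix}\partial_s\kappa_1\\ \partial_t\kappa_1\end{pmatrix}
 =-\begin{pmatrix}\frac13\mathcal E\kappa_3\\[2pt]
 \frac14\mathcal E\kappa_4+\frac32\,\partial_s\kappa_2\,\partial_t\kappa_2
 \end{pmatrix}.
\end{equation}
If the matrix is nonsingular on a dense subset of $\Omega$, then $\mu$ is
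identified up to an additive constant.
\end{prop}

The rank condition involves only observables, and it holds in
\eqref{eq:normal} whenever $\gamma\neq0$. Some restriction beyond the first
moment is unavoidable. Under mean independence alone, one can always take
$\mu(x)=E[Y\mid X=x,D=k]$ and set the bias to zero.

Two-dimensional threshold variation cannot be dropped either. In the next
proposition, $\tau\equiv1$ corresponds to binary selection or to the top
category, and an increasing $\tau$ corresponds to the common-index ordered
model.

\begin{prop}[One index is not enough]\label{prop:one}
Suppose $s(\X)=[s_0,s_1]\subset(0,1)$ and $t(x)=\tau(s(x))$. Let either
$\tau\equiv1$, or $\tau\in C^1$ with $\tau'>0$ and $s<\tau(s)<1$. Let $V$ be
standard logistic and independent of $(U,X)$. For every $\delta$ in a
neighborhood of zero in $C^1[s_0,s_1]$, the function $\mu(x)-\delta(s(x))$
belongs to the identified set under Assumption~\ref{ass:main}(i).
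\end{prop}

\subsection{Vertical sorting: unknown heteroskedasticity}

Now replace \eqref{eq:outcome} by
\begin{equation}\label{eq:scale}
 Y^*=\mu(X)+\sigma(X)V,
\end{equation}
with $\mu$ and $\sigma>0$ both arbitrary. The conditional mean and variance are
now unrestricted, and only the shape of the outcome distribution is
informative. In this subsection, every structure is required to have
conditional probability densities $f(v\mid u)$ that are jointly continuous on
$\R\times(0,1)$. Write $F_u$ for the corresponding distribution functions.

Call a distribution function $F$ \emph{free} if the functions
$y\mapsto F(a+by)$, for $a\in\R$ and $b>0$, are linearly independent over the
polynomials in $y$. Independence over the constants is the classical condition
for identifying finite location--scale mixtures \citep{ys}. Normal
distributions, their finite mixtures, and Cauchy distributions are free
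(Appendix~\ref{app:examples}).

\begin{assumption}\label{ass:scale}
(i) $F_u$ is free for every $u$ in the range of either threshold.
(ii) Neither $V$ nor any $\log|V-v_0|$, $v_0\in\R$, is reversible on a nonempty
open rectangle in $\Omega$.
\end{assumption}

These conditions are imposed on the true structure only. Part (ii) rules out
the exception of Theorem~\ref{thm:main} and its multiplicative counterpart,
such as $V=e^{\rho U}\xi$. The normal example satisfies both parts.

\begin{theorem}[Location and scale]\label{thm:scale}
Under \eqref{eq:ordered}, \eqref{eq:scale}, and
Assumptions~\ref{ass:main}--\ref{ass:scale}, every observationally equivalent
structure satisfies $\tilde\mu=\mu+a\sigma$ and $\tilde\sigma=b\sigma$ for
constants $a\in\R$ and $b>0$.
\end{theorem}

The two constants are the origin and unit of $V$, which the model leaves
unnormalized.

\subsection{Horizontal sorting: probit versus logit}

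Return to \eqref{eq:outcome}, and let $D=\argmax_j\{u_j(X)+\varepsilon_j\}$
with unrestricted utilities. The taste shocks are i.i.d.\ with a known
distribution, and $(V,\varepsilon)$ is independent of $X$. I impose the
distributional version of the own-shock restriction in \citet{kim}:
$(V,\varepsilon_k)$ is independent of $(\varepsilon_j)_{j\neq k}$. For normal
or Gumbel shocks, the choice probabilities determine the utility differences
$z(x)=(u_k(x)-u_j(x))_{j\neq k}$ \citep{nt}. Write $p_k(x)=P(D=k\mid X=x)$.

\begin{theorem}[Unordered categories]\label{thm:horizontal}
Let $K\geq1$ and let $z(\X)$ be open and connected.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item With standard normal shocks, $\mu$ is identified up to an additive
constant, whatever the dependence between $V$ and $\varepsilon_k$.
\item With standard Gumbel shocks, let $V$ be standard logistic and independent
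of $\varepsilon$. There is $\epsilon>0$ such that, for every probability
measure $\Lambda$ on $[0,\infty)$, the identified set contains
$\mu(x)-\epsilon\int e^{-v/p_k(x)}\,d\Lambda(v)$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the linear outcome equation in Proposition~2 of
\citet{kim} cannot be left unrestricted, even under full independence and full
support. Part (i), like that proposition, works by analytic continuation and
depends on knowing the shock distribution. I claim no convergence rate for it.

\section{Estimation and Inference}\label{sec:est}

This section concerns the ordered model \eqref{eq:outcome}--\eqref{eq:ordered}.
Write $A_j(u)=E[V^j\1\{U<u\}]$ and $M_j(s,t)=A_j(t)-A_j(s)$, so that $M_0=t-s$,
and let $\bM=(M_0,M_1,M_2)'$.

\begin{assumption}\label{ass:est}
Assumption~\ref{ass:main} holds, and:
(i) $X$ has a density $f_X$, bounded above and away from zero, with respect to
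a known finite measure $\nu$ on $\X$.
(ii) $H(\X)=R=I\times J$ for compact intervals with $\max I<\min J$, and $H(X)$
has a density bounded above and away from zero on $R$.
(iii) $V$ is continuously distributed and $EV^8<\infty$. Moreover,
$(A_1,\ldots,A_4)$ belongs to the class $\mathcal A$ of functions on $I\cup J$
whose values, derivatives, and Lipschitz constants of the derivatives are
bounded by a known constant.
(iv) The matrix in \eqref{eq:formula} is nonsingular on a dense subset of $R$.
(v) For $s<s'$ in $I$ and $t<t'$ in $J$, the three points
$E[(V,V^2)\mid U\in B]$, with $B=[s,s')$, $[s',t)$, $[t,t')$, are not collinear.
\end{assumption}

Rectangular support is also the setting of Theorem~2 in \citet{kim}. The normal
example with $\gamma\neq0$ satisfies (iii)--(v) on every such rectangle, for a
large enough bound in (iii).

\subsection{Two-step minimum distance estimation}

Split an i.i.d.\ sample into two halves of size $n$. On the first half,
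estimate $H$, $f_X$, the mean $m(x)=E[Y\mid X=x,D=k]$, and the conditional
cumulants of orders two to four. Denote the estimates by
$\hat H=(\hat s,\hat t)$, $\hat f_X$, $\hat m$, and $\hat\kappa_j$, with
$\hat H$ projected onto $R$. Suppose that all their sup-norm errors are
$O_p(r_n)$ for a known sequence $r_n\to0$.

For $B\in\mathcal A$, let $\kappa_j^B(s,t)$ be the cumulants computed formally
from the moments $\{B_j(t)-B_j(s)\}/(t-s)$. The second step fits the observed
cumulants and subtracts the implied bias:
\begin{equation}\label{eq:md}
 \hat A\in\argmin_{B\in\mathcal A}\ \max_{j=2,3,4}\ \sup_x
 \bigl|\hat\kappa_j(x)-\kappa_j^B(\hat H(x))\bigr|,\qquad
 \hat\mu(x)=\hat m(x)-\kappa_1^{\hat A}(\hat H(x)).
\end{equation}
Throughout, minimizers are taken to be measurable.

\subsection{Inference on average effects}

Let $\theta=\int\mu\,\pi\,d\nu$, where $\pi$ is known, bounded, not almost
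everywhere zero, and $\int\pi\,d\nu=0$. Weighted average derivatives and
weighted average gender gaps have this form.

Define $\hat M_j$ and $\hat\bM$ from $\hat A$. For bounded $c:\X\to\R^3$,
measure imbalance by
\[
 b(c)=\|c'\hat\bM(\hat H)-\pi\|_{L^\infty(\nu)}
 +\max_j\sup_\phi\Bigl|\int c_j\{\phi(\hat t)-\phi(\hat s)\}\,d\nu\Bigr|,
\]
where $\phi$ ranges over the 1-Lipschitz functions on $I\cup J$. Let $\hat c$
minimize the convex criterion $b(c)+r_n\|c\|_\infty$ to within $r_n$. For each
observation in the second half, evaluate all fitted functions at $X_i$ and set
\begin{align*}
 e_{ij}={}&\1\{D_i=k\}(Y_i-\hat\mu)^j-\hat M_j(\hat H)\\
 &-\hat A_j'(\hat t)\bigl(\1\{D_i\leq k\}-\hat t\bigr)
 +\hat A_j'(\hat s)\bigl(\1\{D_i<k\}-\hat s\bigr).
\end{align*}
The estimator is
\[
 \hat\theta=\int\hat\mu\,\pi\,d\nu+\frac1n\sum_i\zeta_i,\qquad
 \zeta_i=\sum_{j=1}^3\frac{\hat c_j(X_i)\,e_{ij}}{j\,\hat f_X(X_i)}.
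\]
Let $\hat v$ be the sample variance of the $\zeta_i$. The use of sample
splitting follows \citet{dml}, and the choice of weights by minimizing
imbalance follows \citet{hw}. What needs proof here is that bounded balancing
weights exist without an excluded variable.

\begin{theorem}[Rates and inference]\label{thm:est}
Under Assumption~\ref{ass:est}:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\inf_{d\in\R}\sup_x|\hat\mu(x)-\mu(x)-d|=O_p(r_n)$.
\item If $r_n=o(n^{-1/3})$, then $\hat v+\hat v^{-1}=O_p(1)$ and
$\sqrt{n/\hat v}\,(\hat\theta-\theta)\xrightarrow{d}N(0,1)$.
\end{enumerate}
\end{theorem}

The first stage consists of a density estimate and ordinary regressions. With
H\"older smoothness $\alpha$, $d_X$ continuous covariates, and enough moments,
standard estimators attain $r_n=(\log n/n)^{\alpha/(2\alpha+d_X)}$; see
\citet{cc} for the regressions. This is the optimal uniform rate for regression
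with no selection at all \citep{stone}. The condition in (ii) then holds when
$\alpha>d_X$.

\section{Conclusion}\label{sec:concl}

In an interior category of an ordered model, the way the outcome distribution
changes with the two thresholds reveals the selection bias. Neither an excluded
variable nor a parametric outcome equation is required, and under rank
conditions their absence does not slow the rate of convergence. The results
have limits. They use more than mean independence, and the two-threshold
argument does not reach the top category. The estimation theory covers only the
location model, and its rank conditions fail when $V$ is independent of $U$,
although identification still holds there. Inference that is uniformly valid
near that case remains open.

\appendix
\section{Technical proofs}

\subsection{The identified set under ordered selection}

Observational equivalence means that
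$\tilde W_\omega(H(x))=e^{i\omega\{\mu(x)-\tilde\mu(x)\}}W_\omega(H(x))$ for all
$x$ and $\omega$. A nonzero finite measure is not invariant under any nonzero
shift. Hence $\mu-\tilde\mu=\delta(H)$ for some function $\delta$, and
\begin{equation}\label{eq:equiv}
 \tilde W_\omega(s,t)=e^{i\omega\delta(s,t)}W_\omega(s,t)
 \qquad\text{for all }\omega.
\end{equation}
The measures with transforms $W$ and $\tilde W$ are continuous in $(s,t)$ in
total variation. Along a sequence converging to $(s,t)$, tightness keeps
$\delta$ bounded, and uniqueness of the shift makes every limit point equal to
$\delta(s,t)$. Thus $\delta$ is continuous on $H(\X)$.

\begin{lemma}\label{lem:rigid}
If \eqref{eq:equiv} holds on a connected open subset of $\{0<s<t<1\}$, then
$\delta=c_0+c(s+t)$ there. If $c\neq0$, then $V$ is reversible there with slope
$-c$.
\end{lemma}

\begin{proof}
It suffices to prove this on a small open rectangle $I\times J$ around each
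point. The objects $c_0$, $c$, and $\psi_\pm$ are unique on every open set, so
they agree on overlaps, and connectedness finishes the argument. Write
$w=t-s$, and let $\delta_s,\delta_t$ denote partial derivatives.

\emph{First derivatives.} Choose the rectangle and a rational $\omega_0\neq0$
so small that $W_{\omega_0}$ is bounded away from zero and $\omega_0\delta$
varies by less than one. Then $\delta$ is a fixed smooth function of
$\tilde W_{\omega_0}/W_{\omega_0}$, and is Lipschitz. Let $L$ be the set of $u$
at which $\int_0^u\varphi_v(\omega)\,dv$ and
$\int_0^u\tilde\varphi_v(\omega)\,dv$ have derivatives $\varphi_u(\omega)$ and
$\tilde\varphi_u(\omega)$ for every rational $\omega$. This set has full
measure. The derivative $\delta_t$ exists for $t\in L$ and all $s$, and
$\delta_s$ exists for $s\in L$ and all $t$. On these respective sets,
differentiating \eqref{eq:equiv} gives
\begin{equation}\label{eq:first}
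 i\omega\delta_tW_\omega=e^{-i\omega\delta}\tilde\varphi_t-\varphi_t,\qquad
 i\omega\delta_sW_\omega=\varphi_s-e^{-i\omega\delta}\tilde\varphi_s.
\end{equation}
These hold for rational $\omega$, and by continuity for all $\omega$.

Subtract the first identity at two values of $s$, divide by $i\omega$, and let
$\omega\to0$. The result is that $w\delta_t+\delta$ does not depend on $s$.
Treating the second identity in the same way, we obtain functions
$\alpha,\beta$ with
\begin{equation}\label{eq:mean}
 w\delta_t=\beta(t)-\delta\quad(t\in L),\qquad
 w\delta_s=\delta-\alpha(s)\quad(s\in L).
\end{equation}
In particular, $\delta_s(s,\cdot)$ is continuous for each $s\in L$.

I use the following fact repeatedly. A level set of a function of one variable
contains only countably many points at which the derivative exists and is
nonzero, because each such point is isolated in the level set.

\emph{Comparing two upper thresholds.} Fix $t_1,t_2\in L\cap J$ and put
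$d_j(s)=\delta(s,t_j)$. Let $S$ be the set of $s\in L\cap I$ at which
$\delta_s(s,t_j)$ and $\delta_t(s,t_j)$ are nonzero for both $j$. I claim that
$d_1'=d_2'$ almost everywhere on $S$. We may assume that $S$ has positive
measure.

On $S$, put $\lambda_j(s)=1/\delta_t(s,t_j)$. By \eqref{eq:W}, the difference
$W_\omega(s,t_1)-W_\omega(s,t_2)$ does not depend on $s$. By \eqref{eq:first},
neither does
\begin{equation}\label{eq:const}
 \lambda_1(s)\{e^{-i\omega d_1(s)}\tilde\varphi_{t_1}-\varphi_{t_1}\}
 -\lambda_2(s)\{e^{-i\omega d_2(s)}\tilde\varphi_{t_2}-\varphi_{t_2}\}.
\end{equation}
Choose at most three points $s_l\in S$ at which the vectors
$(1,\lambda_1,\lambda_2)$ form a basis for the span of all such vectors. For
$s\in S$, write
$(1,\lambda_1,\lambda_2)(s)=\sum_lb_l(s)(1,\lambda_1,\lambda_2)(s_l)$, and
define
\[
 E_j(s,\omega)=\lambda_j(s)e^{-i\omega d_j(s)}
 -\sum_lb_l(s)\lambda_j(s_l)e^{-i\omega d_j(s_l)}.
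\]
Taking the same linear combination of \eqref{eq:const} removes its common value
and the terms in $\varphi_{t_1},\varphi_{t_2}$. What remains is
$\tilde\varphi_{t_1}E_1=\tilde\varphi_{t_2}E_2$. Characteristic functions do
not vanish near zero, so for $s,s'\in S$ and all small $\omega$,
\begin{equation}\label{eq:cross}
 E_1(s,\omega)E_2(s',\omega)-E_1(s',\omega)E_2(s,\omega)=0.
\end{equation}

Expand \eqref{eq:cross} as a finite sum of exponentials in $\omega$. One term
has frequency $d_1(s)+d_2(s')$ and the nonzero coefficient
$\lambda_1(s)\lambda_2(s')$. Exponentials with distinct frequencies are
linearly independent on any interval, so another term must have the same
frequency. One candidate has frequency $d_1(s')+d_2(s)$. Each of the finitely
many other frequencies depends on at most one of $s$ and $s'$. Level sets of
$d_1$ and $d_2$ meet $S$ in countable sets, so by Fubini's theorem each of
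those frequencies equals $d_1(s)+d_2(s')$ only on a null subset of $S^2$.
Therefore
\[
 d_1(s)+d_2(s')=d_1(s')+d_2(s)\qquad\text{for almost every }(s,s')\in S^2.
\]
Thus $d_1-d_2$ is almost everywhere constant on $S$, and the fact about level
sets proves the claim.

\emph{The shift is affine.} By \eqref{eq:mean}, the zeros of
$\delta_t(\cdot,t_j)$ form a level set of $d_j$, so $d_j'$ is nonzero at only
countably many of them. Combined with the claim, this gives
\[
 \delta_s(s,t_1)\,\delta_s(s,t_2)\,\{\delta_s(s,t_1)-\delta_s(s,t_2)\}=0
 \qquad\text{for almost every }s\in I.
\]
Let $t_1,t_2$ run through a countable dense subset of $L\cap J$ and use
continuity in $t$. For almost every $s$, the continuous function
$\delta_s(s,\cdot)$ takes at most one nonzero value on $J$. It is therefore a
constant $c(s)$. Since $\delta$ is Lipschitz, it is a function of $s$ plus a
function of $t$. On the other hand, \eqref{eq:mean} gives
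$\delta(s,t)=\alpha(s)+c(s)(t-s)$ for almost every $s$. Hence $c(s)$ is almost
everywhere a constant $c$, and $\delta=c_0+c(s+t)$.

\emph{The exceptional law.} Let $c\neq0$. Differentiate the first identity of
\eqref{eq:first} in $s$ and the second in $t$. For $s,t\in L$, this gives
$\varphi_s=e^{-i\omega\delta}\tilde\varphi_t$ and
$\varphi_t=e^{-i\omega\delta}\tilde\varphi_s$. Thus
$\psi_-=e^{i\omega cs}\varphi_s$ does not depend on $s$, and
$\psi_+=e^{i\omega ct}\varphi_t$ does not depend on $t$. Substituting back into
\eqref{eq:first} gives $i\omega cW_\omega=\varphi_s-\varphi_t$. This is
\eqref{eq:rev} with $\rho=-c$, and it extends to the whole rectangle by
continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:rigid} on $\Omega$ and extend $\delta$ to $H(\X)$ by
continuity. This proves (i). Since the slope is unique, it also shows that in
(ii) the identified set contains no other function.

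It remains to construct the second structure in (ii). Let the open intervals
$I$ and $J$ be the projections of $\Omega$. By \eqref{eq:rev},
$\varphi_u=e^{i\omega\rho u}\psi_-$ almost everywhere on $I$ and
$\varphi_u=e^{i\omega\rho u}\psi_+$ almost everywhere on $J$. Set
\[
 \tilde\varphi_u=e^{-i\omega\rho u}\psi_+\quad(u\in I),\qquad
 \tilde\varphi_u=e^{-i\omega\rho u}\psi_-\quad(u\in J).
\]
If $I$ and $J$ overlap, then $\psi_-=\psi_+$ and the two definitions agree.
Otherwise $s_*=\sup I\leq t_*=\inf J$. Subtracting the integrals over $[s,s_*]$
and $[t_*,t]$ shows that \eqref{eq:rev} also holds at $(s_*,t_*)$. In that case
set $\tilde\varphi_u=e^{-i\omega\rho(s_*+t_*)}\varphi_u$ on $[s_*,t_*]$. For all
remaining $u$, keep $\tilde\varphi_u=\varphi_u$. These are characteristic
functions, and in both cases integration gives
\[
 i\omega\rho\,\tilde W_\omega
 =e^{-i\omega\rho s}\psi_+-e^{-i\omega\rho t}\psi_-
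 =e^{-i\omega\rho(s+t)}\,i\omega\rho\,W_\omega
\]
on $\Omega$, and by continuity on $H(\X)$. This is \eqref{eq:equiv} with
$\tilde\mu=\mu+\rho(s+t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mte}]
Here $\delta=c_0$. Differentiating \eqref{eq:equiv} gives
$\tilde\varphi_u=e^{i\omega c_0}\varphi_u$ for almost every $u$ in either
projection of $\Omega$. These projections cover the threshold ranges except for
their endpoints. Since $\tilde\mu=\mu-c_0$, the conditional laws of $Y^*$ agree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $\mathcal K=\sum_{j=1}^4\kappa_jz^j/j!$. As formal power series modulo
$z^5$, we have $(t-s)e^{\mathcal K}=\sum_{j=0}^4(z^j/j!)\int_s^ta_j(u)\,du$,
with $a_0=1$. The right side has zero mixed derivative, so
\[
 \mathcal E\mathcal K+\partial_s\mathcal K\,\partial_t\mathcal K=0
 \pmod{z^5}.
\]
The coefficients of $z^3$ and $z^4$ are the two rows of \eqref{eq:formula}.
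This calculation is algebraic and holds for any continuous $a_j$, whether or
not they are moments of a distribution. Under the rank condition,
\eqref{eq:formula} determines the continuous gradient of $\kappa_1$ on a dense
set, and hence on $\Omega$. This determines $\kappa_1$ on $H(\X)$ up to a
constant. Finally, $\mu(x)=E[Y\mid X=x,D=k]-\kappa_1(H(x))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The logistic density $h$ satisfies $|h'|\leq h$. Put
$g(v,s)=\{\tau(s)-s\}h(v-\delta(s))$. We need conditional densities with
$\int_s^{\tau(s)}\tilde f(v\mid u)\,du=g(v,s)$ for $s\in[s_0,s_1]$.

If $\tau\equiv1$, take $\tilde f(v\mid u)=-\partial_sg(v,u)$ on $[s_0,s_1]$ and
$\tilde f(v\mid u)=h(v-\delta(s_1))$ for $u>s_1$. These are probability
densities when $|\delta'|\leq1$.

Otherwise, take $\tilde f(v\mid u)=h(v-\delta(s_0))$ on $[s_0,\tau(s_0))$ and
continue by
\[
 \tilde f(v\mid\tau(s))=\{\tilde f(v\mid s)+\partial_sg(v,s)\}/\tau'(s).
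\]
The recursion ends after finitely many steps, because $\tau(s)-s$ is bounded
away from zero. It gives the required integrals and preserves total mass one.
Uniformly in $(v,s)$, we have $\partial_sg=\{\tau'-1+O(\|\delta\|_{C^1})\}h(v)$.
By induction, $\tilde f=\{1+O(\|\delta\|_{C^1})\}h$, which is positive for
small $\delta$. In both cases, take $\tilde f=h$ at the remaining values of $u$.
\end{proof}

\subsection{Unknown heteroskedasticity}

The proof replaces the cross-multiplication in \eqref{eq:cross} by a
noncommutative version. Let $\mathcal G$ be the group of increasing affine maps
of $\R$, with composition written as a product. Order it by declaring $T<T'$ if
$T(y)<T'(y)$ for all large $y$. This total order is preserved by composition on
either side.

An \emph{operator} is a formal finite sum $P=\sum_Tp_T[T]$, with $T\in\mathcal G$
and rational functions $p_T$ as coefficients. It acts by
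$(PF)(y)=\sum_Tp_T(y)F(Ty)$, where functions are compared outside finite sets.
Operators multiply according to $(q[S])(p[T])=q\cdot(p\circ S)[TS]$. For
$P\neq0$, let $\lead P$ be the largest $T$ with $p_T\neq0$. A product of
nonzero operators is nonzero, and
\begin{equation}\label{eq:lead}
 \lead(QP)=(\lead P)(\lead Q).
\end{equation}
If $F$ is continuous and free, clearing denominators shows that $PF=0$ implies
$P=0$.

\begin{lemma}\label{lem:ore}
Let $F_1,F_2$ be continuous distribution functions, with $F_2$ free. The map
$(\lead P_1)(\lead P_2)^{-1}$ is the same for all pairs of nonzero operators
such that $P_1F_1=P_2F_2$.
\end{lemma}

\begin{proof}
Take two such pairs, $(P_1,P_2)$ and $(P_1',P_2')$. I first find a common left
multiple of $P_1$ and $P_1'$, by a counting argument due to \citet{tamari}. Let
$\Sigma$ be the finite set of maps that occur in $P_1$ or $P_1'$. The group
$\mathcal G$ is solvable, and hence amenable as a discrete group. By the
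criterion of \citet{folner}, there is a nonempty finite set
$\Gamma\subset\mathcal G$ with $|\Sigma\Gamma|<2|\Gamma|$.

For $Q,Q'$ supported on $\Gamma$, the equation $QP_1=Q'P_1'$ is a homogeneous
linear system over the field of rational functions. It has $2|\Gamma|$ unknowns
and at most $|\Sigma\Gamma|$ equations, so it has a nonzero solution. Both $Q$
and $Q'$ are then nonzero. Now
\[
 QP_2F_2=QP_1F_1=Q'P_1'F_1=Q'P_2'F_2,
\]
and freeness gives $QP_2=Q'P_2'$. By \eqref{eq:lead},
$(\lead P_j)(\lead Q)=(\lead P_j')(\lead Q')$ for $j=1,2$. Multiply the identity
for $j=1$ on the right by the inverse of the identity for $j=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Let $G(v;s,t)=\int_s^tF_u(v)\,du$ and $g=\partial_vG$. By Scheff\'e's lemma,
$F_u(v)$ is jointly continuous, so $G$ and $\tilde G$ are $C^1$. Observational
equivalence says that
\begin{equation}\label{eq:T}
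 G(Ty;s,t)=\tilde G(y;s,t),\qquad
 Ty=\frac{\tilde\mu(x)-\mu(x)+\tilde\sigma(x)y}{\sigma(x)},
\end{equation}
at $(s,t)=H(x)$. No continuous distribution is invariant under an element of
$\mathcal G$ other than the identity. Hence $T=T_{s,t}$ depends only on the
thresholds. The implicit function theorem, applied at two values of $y$ where
$\tilde g>0$, shows that its two coefficients are $C^1$ on $\Omega$.

Differentiating \eqref{eq:T} in $t$ and in $y$ gives
\begin{equation}\label{eq:Tfirst}
 \ell(y;s,t)\,\tilde g(y;s,t)=\tilde F_t(y)-F_t(T_{s,t}y),\qquad
 \ell=\frac{\partial_t(T_{s,t}y)}{\partial_y(T_{s,t}y)},
\end{equation}
where $\ell$ is affine in $y$. The analogous identity holds for $s$, with the
sign of the right side reversed.

\emph{The two partial derivatives cannot both be nonzero.} Suppose that
$\partial_sT\neq0$ and $\partial_tT\neq0$ at some point. On a small rectangle
$I\times J$ around it, $\ell$ is a nonzero polynomial and $T$ is injective in
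each threshold separately. Fix $t_1,t_2\in J$ and four distinct points
$s_l\in I$. Write $\ell_{lj}=\ell(\cdot\,;s_l,t_j)$. The four vectors
$(1,1/\ell_{l1},1/\ell_{l2})$ satisfy a nontrivial linear relation with
rational functions $m_l$ as coefficients.

The difference $\tilde g(y;s,t_1)-\tilde g(y;s,t_2)$ does not depend on $s$.
Express it through \eqref{eq:Tfirst} at each $s_l$ and sum with weights $m_l$.
The common value and the terms in $\tilde F$ cancel, which leaves
\[
 P_1F_{t_1}=P_2F_{t_2},\qquad
 P_j=\sum_{l=1}^4\frac{m_l}{\ell_{lj}}\,[T_{s_l,t_j}].
\]
Both operators are nonzero by injectivity. By Lemma~\ref{lem:ore}, there is a
single $C\in\mathcal G$ such that every quadruple contains points
$s_l,s_{l'}$ with $T_{s_l,t_1}=CT_{s_{l'},t_2}$. Shrinking the quadruple to an
arbitrary $s\in I$ shows that $T_{s,t_1}T_{s,t_2}^{-1}$ does not depend on $s$.
By symmetry, $T_{s_1,t}T_{s_2,t}^{-1}$ does not depend on $t$.

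Fix $(s_0,t_0)$ in the rectangle and put $N_{s,t}=T_{s,t}T_{s_0,t_0}^{-1}$.
The last two statements give
\[
 N_{s,t}=N_{s_0,t}N_{s,t_0}=N_{s,t_0}N_{s_0,t}.
\]
For $s\neq s_0$ and $t\neq t_0$, neither factor is the identity. Two such
elements of $\mathcal G$ commute only if both are translations or both have the
same fixed point. Hence either all $N_{s,t}$ are translations, or all are
dilations about one point $v_0$.

Put $V^\circ=T_{s_0,t_0}\tilde V$. Given $s\leq U<t$, the variables $V$ and
$N_{s,t}V^\circ$ have the same law. In the first case, \eqref{eq:equiv} holds
for $V$ and $V^\circ$ with a nonconstant shift. In the second, it holds for
$\log|V-v_0|$ and $\log|V^\circ-v_0|$ with a nonconstant shift. Either way,
Lemma~\ref{lem:rigid} contradicts Assumption~\ref{ass:scale}(ii).

\emph{Both partial derivatives vanish.} If $\partial_sT\neq0$ at a point, then
$\partial_tT=0$ on a rectangle around it. There \eqref{eq:Tfirst} reads
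$\tilde F_t=F_t\circ T_{s,t}$, which forces $T_{s,t}$ to be constant in $s$, a
contradiction. So $\partial_sT\equiv0$, and likewise $\partial_tT\equiv0$. Thus
$Ty=a+by$ is one fixed map on $\Omega$. By continuity of $G$ and $\tilde G$ and
uniqueness of $T$, it is the same map on $H(\X)$. The conclusion follows from
\eqref{eq:T}.
\end{proof}

\subsection{Multinomial selection}

\begin{proof}[Proof of Theorem~\ref{thm:horizontal}]
(i) Now let
$W_\omega(z)=E[e^{i\omega V}\prod_{j\neq k}\Phi(\varepsilon_k+z_j)]$. As
before, $\mu-\tilde\mu=\delta(z)$ and
$\tilde W_\omega=e^{i\omega\delta}W_\omega$ on $z(\X)$. Hold all coordinates but
one fixed, and let the remaining coordinate $\zeta$ run through a compact
interval on which $z$ stays in $z(\X)$.

Since $|\Phi(x+iy)|\leq e^{y^2/2}$, both $W_\omega$ and $\tilde W_\omega$
extend to entire functions of $\zeta$ of order at most two. For all small
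$\omega$, they do not vanish on the interval, and they have finite nonzero
limits as $\zeta\to+\infty$ along the real line. The meromorphic function
$Q_\omega=\tilde W_\omega/W_\omega$ satisfies $Q_\omega=(Q_{\omega/m})^m$ for
every positive integer $m$, first on the interval and then on $\mathbb C$. The
order of any zero or pole is thus divisible by every $m$, so there are none.

By Hadamard's factorization theorem, $Q_\omega$ is the exponential of a
polynomial. It has a finite nonzero limit at $+\infty$, so it is constant. Hence
$e^{i\omega\delta}$ is constant on the interval for all small $\omega$, and so
is $\delta$. It follows that $\delta$ is locally constant on the connected set
$z(\X)$.

(ii) The variable $Z=e^{-\varepsilon_k}$ is standard exponential. With
$q=1/p_k(x)$, we have $P(D=k\mid Z,X=x)=e^{-(q-1)Z}$. Given $D=k$ and $X=x$, the
variable $Z$ is therefore exponential with rate $q$.

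Let $\Lambda_m$ be the distribution function of the $m$-fold convolution of
$\Lambda$, and put $\lambda(q)=\int e^{-qv}\,d\Lambda(v)$. Then
$E[\Lambda_m(Z)\mid D=k,X=x]=\lambda(q)^m$. Cauchy's estimate on unit discs
shows that the logistic density satisfies $|h^{(m)}|\leq C\,m!\,h$. If
$0<\epsilon<1$ and $C\epsilon/(1-\epsilon)<1$, then
\[
 \tilde f(v\mid Z)=h(v)+\sum_{m\geq1}\frac{(-\epsilon)^m}{m!}
 \Lambda_m(Z)h^{(m)}(v)
\]
is positive and integrates to one. Draw $\tilde V$ from this density,
independently of $X$ and of the other shocks. By Taylor's formula, its density
given $D=k$ and $X=x$ is $h(v-\epsilon\lambda(q))$. Hence
$\tilde\mu=\mu-\epsilon\lambda(1/p_k)$ reproduces the data.
\end{proof}

\subsection{Estimation and inference}

Call a function on $R$ \emph{additive} if it is a function of $t$ minus a
function of $s$. The letter $C$ denotes finite constants that depend only on
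the true structure, on $\mathcal A$, and on $\pi$.

\begin{lemma}\label{lem:rect}
For continuous $\delta:R\to\R$ and continuous additive $N:R\to\R^3$,
\[
 \inf_{d\in\R}\|\delta-d\|_\infty\leq C\|\delta\bM-N\|_\infty.
\]
The same inequality holds in $L^1(R)$ for integrable $\delta$ and $N$.
\end{lemma}

\begin{proof}
Put $e=\delta\bM-N$ and $\eta=\min(|I|,|J|)/5$. Call $(s,t)$ and $(s',t')$
\emph{separated} if $|s-s'|\geq\eta$ and $|t-t'|\geq\eta$. Since $\bM$ and $N$
are additive, the alternating sum of $e$ over the four corners determined by
these points equals
\begin{multline*}
 \{\delta(s,t)-\delta(s',t')\}\bM(s,t)
 -\{\delta(s',t)-\delta(s',t')\}\bM(s',t)\\
 -\{\delta(s,t')-\delta(s',t')\}\bM(s,t').
\end{multline*}
The three vectors are linearly independent by Assumption~\ref{ass:est}(v). By
compactness, this holds uniformly over separated pairs. Hence
$|\delta(s,t)-\delta(s',t')|$ is at most $C$ times the sum of $|e|$ over the
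four corners.

For any $h,h'\in R$, the points $h''$ separated from both fill at least $1/25$
of $R$. The triangle inequality through $h''$ gives the sup-norm bound.
Averaging over $h''$ and integrating over $h$ and $h'$ gives
$\iint|\delta(h)-\delta(h')|\,dh\,dh'\leq C\|e\|_1$, which implies the $L^1$
bound.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
For every $B\in\mathcal A$,
\[
 \inf_{d\in\R}\|\kappa_1^B-\kappa_1-d\|_\infty
 \leq C\max_{j=2,3,4}\|\kappa_j^B-\kappa_j\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $d$ attain the infimum, put $\delta=\kappa_1^B-\kappa_1-d$, and let
$\epsilon$ be the maximum on the right. All of these are bounded uniformly over
$\mathcal A$.

Consider the first three formal moments with cumulants
$(\kappa_1^B-d,\kappa_2^B,\kappa_3^B)$. Multiplied by $t-s$, they are additive,
by the binomial formula. They differ by $O(\epsilon)$ from the moments with
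cumulants $(\kappa_1+\delta,\kappa_2,\kappa_3)$, which are those of $V+\delta$.
Multiplied by $t-s$, the latter equal $M_j+j\delta M_{j-1}+O(\delta^2)$ for
$j=1,2,3$. So $\delta\bM$ is within $C(\epsilon+\|\delta\|_\infty^2)$ of an
additive function, and Lemma~\ref{lem:rect} gives
\[
 \|\delta\|_\infty\leq C_1(\epsilon+\|\delta\|_\infty^2).
\]
This proves the result when $\|\delta\|_\infty\leq1/(2C_1)$.

The set of $B\in\mathcal A$ with $\|\delta\|_\infty\geq1/(2C_1)$ is compact in
$C^1$, and $\epsilon$ is continuous on it. If $\epsilon$ vanished there, then
\eqref{eq:formula}, which also holds for $B$, and
Assumption~\ref{ass:est}(iv) would give $\nabla\kappa_1^B=\nabla\kappa_1$. That
would mean $\delta=0$. So $\epsilon$ is bounded away from zero on this set, and
the result follows because $\delta$ is bounded.
\end{proof}

\begin{lemma}[Balancing weights]\label{lem:weights}
There is a bounded $c:\X\to\R^3$ such that $c'\bM(H)=\pi$ almost everywhere and
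$\int c'N(H)\,d\nu=0$ for every integrable additive $N$.
\end{lemma}

\begin{proof}
Take $\delta\in L^1(\nu)$ and an integrable additive $N=(N_0,N_1,N_2)'$. Put
$e=\delta\bM(H)-N(H)$ and $\delta_0=N_0/(t-s)$. The first component of $e$
gives $\|\delta-\delta_0(H)\|_1\leq C\|e\|_1$. By
Assumption~\ref{ass:est}(i)--(ii), the norms of $L^1(\nu)$ and $L^1(R)$ are
equivalent on functions of $H$. Hence $\|\delta_0\bM-N\|_1\leq C\|e\|_1$. By
Lemma~\ref{lem:rect}, $\delta$ is within $C\|e\|_1$ of a constant in
$L^1(\nu)$.

Since $\int\pi\,d\nu=0$, it follows that $|\int\delta\pi\,d\nu|\leq C\|e\|_1$.
So $e\mapsto\int\delta\pi\,d\nu$ is a well-defined bounded linear functional on
a subspace of $L^1(\nu;\R^3)$. By the Hahn--Banach theorem, it is represented by
a bounded $c$. Taking $N=0$ and then $\delta=0$ gives the two properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) The functions $\kappa_j^B$ are Lipschitz on $R$, uniformly over
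$\mathcal A$. The criterion in \eqref{eq:md} is therefore $O_p(r_n)$ at the
true $A$, and hence at $\hat A$. Since $H(\X)=R$, this gives
$\|\kappa_j^{\hat A}-\kappa_j\|_\infty=O_p(r_n)$ for $j=2,3,4$. By
Lemma~\ref{lem:stable}, there is a bounded $d_n$ with
$\|\kappa_1^{\hat A}-\kappa_1-d_n\|_\infty=O_p(r_n)$. As $m=\mu+\kappa_1(H)$, we
obtain $\|\hat\mu-\mu+d_n\|_\infty=O_p(r_n)$.

(ii) Condition on the first half of the sample, and replace $(\mu,V)$ by
$(\mu-d_n,V+d_n)$. This changes neither the data nor $\theta$. It multiplies
$\bM$ by a triangular matrix that is bounded and has a bounded inverse, so
Lemma~\ref{lem:weights} still holds with a uniform bound. Now
$\delta=\mu-\hat\mu$ and $M_j-\hat M_j$, $j\leq3$, are uniformly $O_p(r_n)$.

\emph{Weights.} The function $c$ of Lemma~\ref{lem:weights} has
$b(c)=O_p(r_n)$. By the definition of $\hat c$, it follows that
$b(\hat c)=O_p(r_n)$ and $\|\hat c\|_\infty=O_p(1)$.

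\emph{Bias.} Put $B_j=A_j-\hat A_j$. Then $B_j(t)-B_j(s)=O_p(r_n)$ uniformly on
$R$, so the oscillation of $B_j$ on $I\cup J$ is $O_p(r_n)$. Its derivative has
a bounded Lipschitz constant. Difference quotients with step $r_n^{1/2}$
therefore show that $B_j$ has Lipschitz constant $O_p(r_n^{1/2})$ on $I\cup J$.

Since $P(D<k\mid X)=s(X)$ and $P(D\leq k\mid X)=t(X)$, Taylor expansion gives,
uniformly in $x$,
\[
 E[e_{ij}\mid X_i=x]=B_j(t(x))-B_j(s(x))+j\,\delta(x)M_{j-1}(H(x))+O_p(r_n^2).
\]
The right side is $O_p(r_n)$. We may therefore replace $f_X/\hat f_X$ by one,
$H$ by $\hat H$, and $\bM$ by $\hat\bM$, at a total cost of $O_p(r_n^{3/2})$:
\begin{align*}
 E\zeta_i&=\sum_{j=1}^3\frac1j\int\hat c_j\{B_j(\hat t)-B_j(\hat s)\}\,d\nu
 +\int\delta\,\hat c'\hat\bM(\hat H)\,d\nu+O_p(r_n^{3/2})\\
 &=\int\delta\pi\,d\nu+O_p(r_n^{3/2}).
\end{align*}
The second line uses $b(\hat c)=O_p(r_n)$. Because $r_n^{3/2}=o(n^{-1/2})$,
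\[
 \hat\theta-\theta=\frac1n\sum_i(\zeta_i-E\zeta_i)+o_p(n^{-1/2}).
\]

\emph{Variance.} The $\zeta_i$ are conditionally i.i.d., and
$E|\zeta_i|^{8/3}=O_p(1)$. Given $X_i=x$ and $D_i=k$, the variable $\zeta_i$ is
a polynomial in $V+\delta(x)$ whose nonconstant coefficients are
$\hat c_j(x)/\{j\hat f_X(x)\}$. The conditional law of $V$ dominates the
nonzero atomless measure $P(V\in\cdot\,,\ \max I\leq U<\min J)$, and the shifts
$d_n$ and $\delta(x)$ are bounded. With probability tending to one, therefore,
$\operatorname{Var}\zeta_i\geq C^{-1}\int|\hat c|^2\,d\nu$. This is bounded away
from zero, because $\hat c'\hat\bM(\hat H)$ converges to $\pi\neq0$ and
$\hat\bM$ is bounded. Lyapunov's central limit theorem and the weak law for
uniformly integrable arrays, applied conditionally, give asymptotic normality
and $\hat v/\operatorname{Var}\zeta_i\to_p1$.
\end{proof}

\subsection{Verification of the examples}\label{app:examples}

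\emph{Freeness.} Suppose $F>0$ and $F(y-\epsilon)/F(y)=o(|y|^{-m})$ as
$y\to-\infty$, for all $\epsilon,m>0$. This holds for normal distributions and
their finite mixtures. In a relation $\sum_lp_l(y)F(a_l+b_ly)=0$ with nonzero
polynomials, pick the term with the smallest $b_l$ and, among those, the
largest $a_l$. That term dominates all others as $y\to-\infty$, a
contradiction. For the Cauchy distribution, the functions $\arctan(a_l+b_ly)$
have distinct branch points $(i-a_l)/b_l$. Continuing the relation around one
of them adds a nonzero multiple of $p_l$, so $p_l=0$.

\emph{The normal example is not reversible.} In \eqref{eq:normal},
$E[V\mid U=u]=\gamma\Phi^{-1}(u)$ is not affine with nonzero slope on any
interval. Reversibility of $\log|V-v_0|$ would make the conditional law of
$|V-v_0|$ scale with $e^{\rho u}$. This is impossible, because
$v^{-2}\log P(|V-v_0|>v\mid U=u)$ has the same nonzero limit for every $u$.

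\emph{Rank conditions.} Let $\gamma\neq0$. Up to affine changes, $\kappa_2$ and
$\kappa_3$ are the cumulants $k_2$ and $k_3$ of a standard normal variable
truncated to $[a-b,a+b]$, where $(a,b)$ are analytic coordinates for $(s,t)$.
After subtracting $a$, that variable has density proportional to
$e^{-ay-y^2/2}$ on $[-b,b]$. Hence $\partial_ak_j=-k_{j+1}$ for $j\geq2$. At
$a=0$, symmetry reduces the Jacobian determinant of $(k_2,k_3)$ to
$k_4\,\partial_bk_2$. This is nonzero for small $b$, since $k_4\sim-2b^4/15$
and $\partial_bk_2\sim2b/3$. The determinant is analytic, so it is nonzero on a
dense set.

Finally, $E[(V,V^2)\mid U=u]$ moves monotonically along a parabola. The
determinant that expresses Assumption~\ref{ass:est}(v) is thus an integral of
Vandermonde determinants of one sign, and is nonzero.

\end{document}
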